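# Jumps of unknown law create an elbow: minimax rates for integral functionals of the invariant density of a finite activity jump diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary, exponentially ergodic jump diffusion in dimension $d\ge3$ is recorded continuously on $[0,T]$. Its diffusion matrix is the identity, its drift is unknown, bounded and Lipschitz, and it jumps at a known constant rate. The landing point of a jump has an unknown, state dependent density of Hölder smoothness $s\ge0$.

We estimate $\int_A\Phi(\mu)$, where $\mu$ is the invariant density, $A$ is a cube and $\Phi$ is smooth with nonvanishing second derivative. This covers the entropy and the squared $L^2$ norm on $A$. Over large enough classes of such models, the minimax rate is
$$T^{-\min\left(\frac12,\ \frac{4s+8}{4s+d}\right)}.$$
It is parametric exactly when $d\le4s+16$.

We add two lower bounds, without matching estimators. The first shows that the parametric rate also fails, in high dimension, for jumps of the form $\gamma(x)z$. The second concerns small jumps dominated by an $\alpha$-stable Lévy density. Its exponent depends on $\alpha$, and for $\alpha$ near 2 it rules out the parametric rate for the entropy from dimension 7 on.

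*Keywords:* jump diffusion, invariant density, entropy, minimax rate, U-statistics.

## 1 Introduction

The long-run behaviour of an ergodic system is often summarised by one number computed from its invariant density $\mu$. We study the estimation of such numbers from a continuous record on $[0,T]$ of the stationary solution of
$$X_t=X_0+\int_0^tb(X_u)\,du+W_t+\int_0^t\!\!\int\gamma(X_{u-},z)\,N(du,dz).\tag{1}$$
The target is
$$\Psi(\mu)=\int_A\Phi(\mu(x))\,dx .$$
The choice $\Phi(u)=-u\log u$ gives the entropy on $A$. The choice $\Phi(u)=u^2$ gives the only term in the $L^2(A)$ loss of a candidate density that is nonlinear in $\mu$.

For the density itself, Dalalyan and Reiß [8] and Strauch [19] showed that a continuous record gives faster rates than an independent sample. Amorino and Gloter [2] asked what jumps change, and recovered the same rates for $d\ge3$. The sharper results of [1, 3, 4] confirm that, in the models considered there, jumps leave the exponent unchanged.

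Less is known about functionals. Nickl and Ray [14] treat linear functionals of $\mu$ for continuous diffusions. Sorkin, Diamant and Ariel [18] prove an inequality between the entropy of a steady state and its transition kernel. For $n$ independent observations of a density of smoothness $\sigma$, the benchmark rate is $n^{-\min(1/2,\,4\sigma/(4\sigma+d))}$ [5, 6, 12]. We know of no minimax result for nonlinear functionals of $\mu$ in the presence of jumps.

We show that for this problem the jumps decide the rate. If the landing density has smoothness $s$, the minimax rate is $T^{-\kappa}$ with
$$\kappa=\min\Big(\frac12,\frac{4s+8}{4s+d}\Big).$$
A Lipschitz drift gives $\mu$ only about two derivatives, however large $s$ is. This roughness costs nothing, since the rate is the same as when the drift is known to be zero. With merely bounded landing densities, the rate is parametric up to dimension 16 and equals $T^{-8/d}$ beyond.

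The reason is that a single passage near a point probes the drift there several times, which suffices to estimate local polynomials in $b$. The landing density is probed once per jump, so estimating its square requires two jumps that land close together. Our estimator is a U-statistic of the pieces of path that follow such jumps.

Taylor expansion followed by truncated U-statistics is the method of [6, 12, 16]. The path statistics of Proposition 1 use Horvitz–Thompson weights. Their centring given the endpoints is related to the duality formulas for diffusion bridges in [17]. The lower bounds use random bumps as in [6], resetting dynamics as in [10], and moment matching with a count of collisions as in [13, 15].

Section 2 gives the assumptions and Section 3 the ingredients of the estimator. The results are stated in Section 4 and proved in Sections 5 and 6. The Appendix proves the lemmas.

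## 2 Model assumptions

Let $d\ge3$. In (1), $W$ is a Brownian motion and $N$ is an independent Poisson measure with intensity $dt\,F(dz)$. The total mass $\lambda\in(0,\infty)$ of $F$ is known. For $Z\sim F/\lambda$, the point $x+\gamma(x,Z)$ has a density $q(x,\cdot)$. The generator is
$$\mathcal Af(x)=\tfrac12\Delta f(x)+b(x)\cdot\nabla f(x)+\lambda\int(f(y)-f(x))\,q(x,y)\,dy .$$
Fix $s\ge0$ and $K_0,\eta>0$, and write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**A1 (Drift).** $b$ is bounded by $K_0$ and is $K_0$-Lipschitz.

**A2 (Lyapunov condition).** $V(x)=e^{\eta\langle x\rangle}$ satisfies $\mathcal AV\le K_0-V/K_0$.

**A3 (Jumps).** $\sup_x\|q(x,\cdot)\|_{C^s}\le K_0$. For $s=0$ this only means $q\le K_0$.

We denote by $\Sigma$ the class of pairs $(b,q)$ satisfying A1–A3. No regularity of $q$ in $x$ is required, and $b$ need not be a gradient. Condition A2 follows from the drift and exponential moment conditions of [2].

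For $\alpha\in(0,2)$ we also consider operators
$$\mathcal Jf(x)=\int_{|z|\le1}\big(f(x+z)-f(x)-z\cdot\nabla f(x)\big)\nu(x,z)\,dz,\qquad0\le\nu\le K_0|z|^{-d-\alpha}.$$
Take $\alpha'\in(\alpha\vee1,2)$. By Theorems 1.1 and 1.3 of [7], the transition density of $\frac12\Delta+b\cdot\nabla+\mathcal J$ satisfies, for $t\le1$,
$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}+\frac{Ct}{(\sqrt t+|x-y|)^{d+\alpha'}},\tag{2}$$
where $C$ depends only on $d$, $\alpha'$ and $K_0$.

**Lemma 1.** *Uniformly over $\Sigma$, the following hold.*

- *There is a unique invariant density $\mu$, and $\mu(V)\le C$.*
- *The law of $X_t$ given $X_0=x$ is within $CV(x)e^{-t/C}$ of $\mu$ in total variation. In particular, $X$ is exponentially $\beta$-mixing.*
- *The law of $X_1$ given $X_0=x$ has a density bounded by $C$.*
- *$\mu$ is bounded, and is bounded away from zero on every ball.*

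**Notation.** We write $\lesssim$ for an inequality up to a constant that is uniform over the class and over large $T$. We write $a\prec a'$ if $a\lesssim T^\varepsilon a'$ for every $\varepsilon>0$. *Negligible* means $O(1/T)$. A bound with an exponent $p$ holds for every $p$, with constants depending on $p$. The $N(0,tI)$ density is $g_t$. For the kernels $S,\chi,\psi^\iota$ below, $f_r=r^{-d}f(\cdot/r)$. In Sections 3 and 5 all scales are powers of 2.

## 3 Construction of the estimator

We use two scales, $H\asymp T^{-c}$ and $h=H^{6d}$, where $c=c(d,s)>0$ is small.

### 3.1 A relation between the drift, the jumps and the density

Let $k=\lambda\int\mu(x)q(x,\cdot)\,dx$ be the intensity of landings, so that $\|k\|_{C^s}\lesssim1$. Let $S$ have a smooth radial Fourier transform, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. Put
$$P_r=S_{r/2}-S_r,\qquad G_R=\int_0^{R^2}e^{-\lambda t}g_t\,dt,\qquad G_R^\rho=G_R*P_\rho .$$
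Stationarity gives $(\lambda-\frac12\Delta)\mu=k-\operatorname{div}(b\mu)$. Convolving with $G_R$, we obtain
$$\mu=m_R+v_R+\mathcal T_R\mu,\tag{3}$$
where
$$m_R=e^{-\lambda R^2}g_{R^2}*\mu+G_R*S_R*k,\qquad v_R=\sum_{\rho\le R}G^\rho_R*k,\qquad\mathcal T_Rf=-\nabla G_R*(bf).$$
For $\rho\le R\le1$, the Fourier transform of $G_R^\rho$ is $\rho^2$ times a uniformly smooth function of $\rho\xi$ supported in an annulus. Together with the Gaussian formula for $G_R$, this gives
$$|\nabla G_R(x)|\lesssim|x|^{1-d}e^{-|x|/R},\qquad|G^\rho_R(x)|\lesssim\rho^{2-d}\langle x/\rho\rangle^{-p},\qquad\|G_R^\rho*k\|_\infty\lesssim\rho^{s+2}.\tag{4}$$
In particular, $\mathcal T_R$ has norm $O(R)$ on bounded functions.

### 3.2 Sampling pieces of path

Extract from $[0,T]$ a fixed number of sub-records of integer length $T'\asymp T$, separated by gaps of order $T$. By $\beta$-mixing we may treat them as independent, at an exponentially small cost in total variation [9].

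Let $\mathbb E_y$ denote expectation for the diffusion $d\omega=b(\omega)\,dt+dW$ without jumps, started at $y$. For a functional $f$ of a path on $[0,1]$, define on each sub-record
$$\mathbb Mf=\frac{e^\lambda}{T'}\sum_{t\ \mathrm{integer}}f(X_{t+\cdot})\,\mathbf 1\{\text{no jump in }(t,t+1]\}.$$
Define $\mathbb Kf$ by the same formula, with the sum taken over jump times.

**Lemma 2.** *The means of $\mathbb Mf$ and $\mathbb Kf$ are $\int\mu(y)\mathbb E_yf\,dy$ and $\int k(y)\mathbb E_yf\,dy$. Both variances are $\lesssim T^{-1}\int\mathbb E_yf^2\,dy$.*

Hence
$$\hat m_R(x)=\mathbb M\big[e^{-\lambda R^2}g_{R^2}(x-\omega_0)\big]+\mathbb K\big[G_R*S_R(x-\omega_0)\big]$$
is unbiased for $m_R(x)$. The fourth moment inequality for bounded mixing variables [9] and the Sobolev embedding give, on any fixed ball $B$,
$$\big\|\sup\nolimits_B|\hat m_R-m_R|\big\|_{L^4}\lesssim R^{-2d}T^{-1/2}.\tag{5}$$
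We clip $\hat m_R$ to a compact subinterval of $(0,\infty)$ containing a neighbourhood of the possible values of $\mu$ on a large fixed ball.

### 3.3 Polynomials in the drift

Consider roots $y=(y_1,\dots,y_j)$ and vertices $x=(x_1,\dots,x_n)$. A *forest* is an acyclic graph on these points in which each component contains exactly one root. Set
$$\mathcal W(x|y)=\max_{\text{forests}}\ \prod_{\text{edges}}(\text{length})^{1-d},\qquad\Delta(x,y)=\max_l\operatorname{dist}(x_l,y).$$
A tensor valued kernel $K(x)$ is *admissible at $y$* if
$$|K(x)|\prec\mathcal W(x|y)\,\langle\Delta(x,y)/H\rangle^{-p}.$$
Write $b_H=S_H*b$.

**Proposition 1.** *Let $K$ be admissible at $y$, and let $\beta$ be a vector field with $\|\beta\|_\infty\lesssim1$. From $K$, $y$ and $\beta$ alone one can construct a functional $U$ of $j$ paths on $[0,1]$ with the following property. For independent diffusions started at $y_1,\dots,y_j$,*
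$$\mathbb EU^2\prec1,\qquad\Big|\mathbb EU-\int K\,b^{\otimes n}\Big|\prec H^n\sup_{\operatorname{dist}(x,y)\le1}|\beta-b_H|(x)+T^{-2}.$$

Our estimator is
$$\hat\Psi=\int_A\Phi(\hat m_h)+\hat C,$$
clipped to the range of $\Psi$. The correction $\hat C$ estimates $\Psi(\mu)-\int_A\Phi(m_h)$. To build it, we expand this difference with (3), discard the terms that are too small to matter, and apply $\mathbb M$ and $\mathbb K$ to the functionals of Proposition 1. Sections 5.2–5.4 give the details.

## 4 Main results

Let $A$ be a cube and let $\Phi\in C^\infty(0,\infty)$. For a class $\Sigma'$ of models, put
$$\mathcal R_T(\Sigma')=\inf_{\tilde\Psi}\ \sup_{\Sigma'}\ \big(\mathbb E|\tilde\Psi-\Psi(\mu)|^2\big)^{1/2}.$$

### 4.1 The minimax rate

**Theorem 1.** *Under A1–A3, $\sup_\Sigma\mathbb E|\hat\Psi-\Psi(\mu)|^2\lesssim T^{-2\kappa}$.*

The estimator uses $s$, $\lambda$ and the constants of the class. In the three lower bounds that follow, $\eta$ is small enough and $K_0$ is then large enough.

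**Theorem 2.** *If $\Phi''$ does not vanish, then $\mathcal R_T(\Sigma)\gtrsim T^{-\kappa}$. This already holds on the subclass where $b=0$ and $q(x,\cdot)$ does not depend on $x$.*

### 4.2 Two other jump mechanisms

The failure of the parametric rate is not specific to jumps that forget their starting point. It also occurs in the model of [2].

**Theorem 3.** *Let $\Phi(u)=u^2$ and $d>4s+19$. There are a drift $b$ and a bounded, Lipschitz, uniformly invertible matrix field $\gamma$ with the following property. The subclass $\Sigma'\subset\Sigma$ with this drift, jump coefficient $\gamma(x)z$ and unknown centred $F$ satisfies*
$$\mathcal R_T(\Sigma')\gtrsim T^{-\frac{4s+10}{4s+d+1}}\gg T^{-1/2}.$$

Now let $\Sigma_\alpha$ consist of the generators $\mathcal A+\mathcal J$ that satisfy A2, where $\mathcal A$ comes from $\Sigma$. We require $\sup_x\int\nu(x,z)\,dz$ to be finite, but not bounded over the class. The next bound therefore also applies to any larger class with infinite activity.

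**Theorem 4.** *Let $\ell$ be an integer with $2\le\ell<d/(2-\alpha)$, and suppose that $\Phi^{(\ell)}$ does not vanish. If*
$$\kappa(\ell,\alpha):=\frac{\ell}{d-2}\Big(\frac{2\ell(d-2+\alpha)}{(\ell-1)d}-\alpha\Big)<\frac12,$$
*then $\mathcal R_T(\Sigma_\alpha)\gtrsim T^{-\kappa(\ell,\alpha)}$.*

As $\alpha\to0$, $\kappa(2,\alpha)$ tends to $8/d$, in agreement with Theorems 1 and 2 for $s=0$. As $\alpha\to2$, $\kappa(6,\alpha)$ tends to $12/(5(d-2))$, which is below $1/2$ for $d\ge7$. We do not know whether the exponents of Theorems 3 and 4 are sharp.

## 5 Proof of the upper bound

We allow the vertex $x_l$ to carry a radius $r_l\ge0$, while roots have radius 0. The length of an edge is then the distance between its ends plus their two radii.

**Lemma 3.** *The following hold with constants depending only on $d$ and $n$, and on $p$ in (c).*

*(a) If $D_l$ is the smallest length from $x_l$ to another point, then $\mathcal W(x|y)\asymp D_l^{1-d}\,\mathcal W(x\setminus x_l|y)$.*

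*(b) Up to a constant, the maximum defining $\mathcal W$ is attained by a union of paths starting at the roots, whose edges have length $\lesssim\Delta(x,y)+\max r_l$.*

*(c) For large $p$, averaging $\mathcal W$ over a vertex of radius 0 against $r^{-d}\langle(\cdot-z)/r\rangle^{-p}$ gives at most a constant times $\mathcal W$, with that vertex placed at $z$ and given radius $r$.*

Let $\pi_t(x,x')$ be the transition density of the diffusion without jumps, divided by $g_t(x-x')$.

**Lemma 4.** *Let $R$ be small, $R^2\le t\le3R^2$ and $|x-x'|\le2R$. Then $\pi_t=1+\sum_{n\ge1}\pi_t^{(n)}$ with $|\pi_t^{(n)}|\le(CR)^n$. Moreover, $\pi_t^{(n)}(x,x')$ is the integral of $b^{\otimes n}$ against a known kernel, which is*
$$\lesssim R^{d-1}\prod_{l=0}^n|x_l-x_{l+1}|^{1-d}e^{-|x_l-x_{l+1}|/R},\qquad x_0=x,\quad x_{n+1}=x'.$$

**Lemma 5.** *There are finitely many Schwartz vector fields $\psi^\iota$ and continuous functions $e_\iota(x,x')$ with the following properties. Each $e_\iota$ is supported in $\{|x|,|x'|\le1\}$ and has zero integral in each variable. With*
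$$c_{r,\iota}(z)=r^{-2d}\iint e_\iota\Big(\frac{x-z}r,\frac{x'-z}r\Big)\pi^{(1)}_{r^2}(x,x')\,dx\,dx',$$
*we have $P_r*b=r^{-1}\sum_\iota\psi_r^\iota*c_{r,\iota}$.*

### 5.1 Proof of Proposition 1

Let $b'=\sum_{T^{-3}\le r\le H}P_r*b$. By A1, $b=b_H+b'+O(T^{-3})$. Steps 1–3 deal with $\int K\,b'^{\otimes n}$.

**Step 1: sectors.** By Lemma 5, this integral is the sum, over all choices of $(r_l,\iota_l)_{l\le n}$, of
$$\int w(z)\prod_lc_{r_l,\iota_l}(z_l)\,dz,\qquad w(z)=\int K(x)\bigotimes_lr_l^{-1}\psi^{\iota_l}_{r_l}(x_l-z_l)\,dx.\tag{6}$$
Give $z_l$ the radius $r_l$. By Lemma 3(b) and (c), we can partition the space of $z$ into sectors of the following kind. In a sector, the $z_l$ are arranged in a fixed way on $j$ paths starting at the $y_i$. The edge leading to $z_l$ has length in $(R_l/2,R_l]$, and
$$|w(z)|\prec\langle\Delta(z,y)/H\rangle^{-p}\prod_lr_l^{-1}R_l^{1-d}.\tag{7}$$
Sectors with some $R_l>\sqrt H$ contribute $O(T^{-3})$, and we discard them. The number of remaining terms is at most a power of $\log T$. Fix one of them and restrict $w$ to its sector.

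**Step 2: a statistic with bounded second moment.** A *schedule* $\mathbf t$ assigns to vertex $l$ a block of time $[t_l,t_l+2r_l^2]$ on the corresponding trajectory. We require that $t_l\in2r_l^2\mathbb N$. We also require that the gap since the previous block, or since time 0, lies in $[R_l^2,3R_l^2)$. There are $\mathcal N=\prod_l(R_l/r_l)^2$ schedules, and all of them end before time 1.

Let $\xi_l,\xi_l',\xi_l''$ be the positions at the beginning, middle and end of block $l$. Let $\chi$ be a continuous probability density on the unit ball. Define
$$F_{\mathbf t}=\frac{\displaystyle\int w(z)\prod_lr_l^{-2d}e_{\iota_l}\Big(\frac{\xi_l-z_l}{r_l},\frac{\xi_l'-z_l}{r_l}\Big)\chi_{r_l}(\xi_l''-z_l)\,dz}{\prod g_{\text{duration}}(\text{increment})}.$$
The product in the denominator runs over all gaps and half-blocks. By (7), $|F_{\mathbf t}|\prec\sqrt{\mathcal N}$.

Suppose first that the trajectories are Brownian. Since $e_\iota$ integrates to zero in its second variable, $F_{\mathbf t'}$ is centred given the trajectories outside the interior of any one of its blocks. Thus $\mathbb EF_{\mathbf t}F_{\mathbf t'}=0$ unless the interior of every block of $\mathbf t'$ contains one of the $3n$ sampling times of $\mathbf t$.

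For a given $\mathbf t$, at most $(3n)^n$ schedules $\mathbf t'$ have this property. Hence $\bar F=\mathcal N^{-1}\sum_{\mathbf t}F_{\mathbf t}$ has second moment $\prec1$.

The same holds under the drift $b$. Indeed, $\bar F$ is bounded by a power of $T$ and the Girsanov density has bounded moments of all orders. It suffices to split the expectation according to whether this density exceeds $T^\varepsilon$.

**Step 3: its mean.** Under the drift $b$, $\mathbb EF_{\mathbf t}$ is the integral, over the sampling points, of the numerator times one factor $\pi$ for each gap and half-block. Expand these factors by Lemma 4, and call *vertices* the points at which $b$ is evaluated.

A term with no vertex in block $l$ vanishes on integration over $\xi_l'$. So every nonzero term has degree at least $n$. In degree $n$, each block has one vertex and the gaps have none. A vertex in the second half of block $l$ then gives zero, on integration over $\xi_l$. The part of degree $n$ is therefore exactly (6).

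The terms above a large fixed degree sum to $O(T^{-3})$, because $R_l\le\sqrt H$. We claim that each other term has an admissible kernel.

After integration over $z$, the numerator contributes $r_l^{-3}\cdot r_l^{1-d}\cdot r_l^{1-d}\cdot R_l^{1-d}$ for each $l$. Assign the last three factors to the two half-blocks and the preceding gap.

- On an interval with vertices, the assigned factor cancels the prefactor in Lemma 4.
- On an interval without vertices, it is $\lesssim|\text{increment}|^{1-d}$.

The integrand is thus $\prec\prod_lr_l^{-3}$ times the weight $\mathcal W$ of all the sampling points and vertices.

Each sampling point of block $l$ also carries a factor that decays exponentially, at scale $r_l$, away from a vertex of that block. By Lemma 3(a), integrating it out gives a factor $O(r_l)$. The three integrations cancel $r_l^{-3}$. The rapid decay at scale $H$ follows from (7), the exponential factors and the bound $R_l\lesssim\Delta(z,y)+H$. This proves the claim.

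**Step 4: iteration.** Say that a polynomial has *order* $n+e$ if it has degree $n$ and its kernel is $H^e$ times an admissible one. By Lemma 3(a), integrating one variable against a bounded function gives a factor $H$. Hence a polynomial of order $o$ is $\prec H^o$.

Substitute $\beta+b'$ for $b$ and expand. The resulting polynomials in $b'$ have known kernels and unchanged order. Keep the constant term, and replace the others by the statistics of Step 2. When $\beta=b_H$, Step 3 shows that the bias is a known sum of polynomials in $b$ of strictly higher order, up to an error $\prec T^{-3}$.

Treat these polynomials in the same way and subtract their statistics. After $\lceil3/c\rceil$ rounds we obtain $U$, with $\mathbb EU^2\prec1$ and bias $\prec T^{-2}$ when $\beta=b_H$.

Finally, each summand of $U$ is multilinear in its boundedly many occurrences of $\beta$. Its mean is $\prec H^n$ times the product of their sup norms. Values of $\beta$ at distance more than 1 from $y$ contribute $O(T^{-2})$. Replacing the occurrences of $b_H$ by $\beta$ one at a time completes the proof. ∎

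### 5.2 Expansion of the bias

Write $m=m_H$. A *piece* is an expression
$$\iint K(y;x)\,b^{\otimes n}(x)\,dx\ \prod_{i\le j}k(y_i)\,dy,$$
or the same expression with $j=1$ and $\mu$ in place of $k$. We require that $K(y;\cdot)$ is $\Theta(y)$ times a kernel admissible at $y$, and we call $\Theta$ the *envelope*. For $I\subset\{1,\dots,j\}$, let $\Theta_I$ be the integral of $\Theta$ over the $y_i$ with $i\notin I$.

The kernels below are known except for factors that are smooth functions of values of $m$. By rapid decay, we may restrict all variables to a fixed ball $B$, at negligible cost.

Suppose that $\hat m$ and $\beta$ come from other sub-records, and that they are within $\delta$ of $m$ and $b_H$ on a neighbourhood of $B$ of width 1. Substitute $\hat m$ in $K$ and form the functional of Proposition 1. Apply to its $j$ arguments copies of $\mathbb K$, or of $\mathbb M$, from independent sub-records.

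Write each copy as its mean plus its fluctuation, and use Lemma 2 in each fluctuating variable. Given $\hat m$ and $\beta$, the root mean square error is
$$\prec(H^n\delta+T^{-2})\|\Theta\|_1+\sum_{I\ne\emptyset}T^{-|I|/2}\|\Theta_I\|_2.\tag{8}$$
The first term bounds the bias and the second the standard deviation. If $n=0$, Proposition 1 is not needed, and there is no factor $T^\varepsilon$ when $|K|\lesssim\Theta$.

By (3), $u=\mu-m$ equals $u_0+u_1$, where
$$u_0=\sum_{i\ge1}\mathcal T_H^im,\qquad u_1=\sum_{i\ge0}\mathcal T_H^iv_H.$$
Also $u'=\mu-m_h$ equals $v_h+\mathcal T_h(m+u)$. Taylor's formula gives
$$\Psi(\mu)-\int_A\Phi(m_h)=\sum_{i=1}^M\int_A\frac{\Phi^{(i)}(m)}{i!}\big(u^i-(u-u')^i\big)(x_0)\,dx_0+O(H^M).$$
Take $M$ large and fixed, truncate the series at $M$, and discard the scales $\rho<1/T$. The error is negligible, and the number of terms left is at most a power of $\log T$.

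Each term is a product of chains starting at $x_0$. A chain passes through vertices and ends either with $m$ or with some $G^{\rho_i}*k$. By (4), a term with $n$ vertices and $j$ factors $k$ has
$$\text{size}\lesssim H^n\prod_{i\le j}\rho_i^{s+2}.\tag{9}$$
Every term contains a factor from $u'$. Its kernel therefore has an additional factor $\lesssim(1\wedge h/D)^{1/2}$, where $D$ is the distance from $x_0$ to the nearest other point.

**(a) Terms with $j\ge1$.** Let $\Gamma_i(x)=(\rho_i+|x|)^{2-d}\langle x/H\rangle^{-2d}$. We first show that the chain joining $x_0$ to $y_i$ is $\lesssim\Gamma_i(y_i-x_0)\,\mathcal W(x|y_i,x_0)$, with rapid decay at scale $H$.

Put $L=|y_i-x_0|$. The bound is immediate if $L\le\rho_i$, or if the edge at $y_i$ has length at least $L/(n+1)$. Otherwise some other edge is that long. Deleting it yields a factor $L^{1-d}$, and for the edge $e$ at $y_i$ we use $|e|^{2-d}\le L|e|^{1-d}$.

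Next let $D_y=\operatorname{dist}(x_0,y)$. By Lemma 3(a),
$$(1\wedge h/D)^{1/2}\,\mathcal W(x|y,x_0)\lesssim(1\wedge h/D_y)^{1/2}\,(D_y/D)^{d-1/2}\,\mathcal W(x|y).$$
The factor $(D_y/D)^{d-1/2}$ is bounded outside the balls of centre $x_l$ and radius $\operatorname{dist}(x_l,y)/3$. On each such ball it has bounded average, while $D_y$ and the $\Gamma_i$ vary by bounded factors. Integrating over $x_0$, we obtain a piece with envelope
$$\Theta(y)=\mathbf 1_{B^j}(y)\int(1\wedge h/D_y)^{1/2}\prod_i\Gamma_i(y_i-x_0)\,dx_0.\tag{10}$$
In particular, $\|\Theta\|_1\lesssim\sqrt h$ and $\|\Theta_{\{i\}}\|_2\lesssim H^2$.

**(b) Terms with $j=0$.** Insert the identity
$$1=\int\chi_H(y-x_0)\,\frac{\mu-u_1}{m+u_0}(y)\,dy\tag{11}$$
and expand $1/(m+u_0)$ in powers of $u_0$, up to a negligible error. We have $\chi_H(y-x_0)\lesssim H^{-1}|y-x_0|^{1-d}$. Integrating over $x_0$ with Lemma 3(a), the part containing $\mu(y)$ becomes a sum of pieces with envelope $H^{-1}\sqrt h\,\mathbf 1_B$.

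In the part containing $u_1(y)$, we integrate over $y$ as we did over $x_0$ in (a). This gives pieces with one factor $k$ and a smaller envelope.

### 5.3 A pilot for the drift

We construct $\beta$ such that, with $\hat m=\hat m_H$,
$$\|\delta\|_{L^2}\prec H^{-2d}T^{-1/2}.\tag{12}$$
Up to a negligible error, with both integrals taken over $|x_0-x|\le1$,
$$b_{H/2}(x)=\int S_{H/2}(x-x_0)\frac{b\mu}m(x_0)\,dx_0-\int S_{H/2}(x-x_0)\frac{b\,(u_0+u_1)}m(x_0)\,dx_0.$$
Estimate the first integral by
$$\frac1{T'}\int S_{H/2}(x-X_t)\,\hat m(X_t)^{-1}\,dX_t^c,$$
where $X^c$ is $X$ minus its jumps. The bias is of the order of the error of $\hat m$, and the standard deviation is $\lesssim H^{-d}T^{-1/2}$.

The second integral is a sum of pieces with $j=1$.

- Those coming from $u_1$ have envelope $H^{1-d}\langle(y-x)/H\rangle^{-2d}$, since $|G_H^\rho(z)|\lesssim H|z|^{1-d}\langle z/H\rangle^{-p}$.
- Those coming from $u_0$ have, after (11) is inserted, degree $n\ge2$ and envelope $H^{-1-d}\langle(y-x)/H\rangle^{-2d}$.

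Given a pilot with error $\delta$, (8) shows that these pieces are estimated with bias $\prec H\delta+T^{-1}$ and standard deviation $\prec H^{-d}T^{-1/2}$.

Convolve the resulting estimate of $b_{H/2}$ with $S_H$, and clip it at a known bound for $|b_H|$. Since $S_H*b_{H/2}=b_H$, this is a new pilot. The sup norm of the convolved noise is $\lesssim H^{-d}$ times the $L^1$ norm of the noise. With (5), the new error satisfies
$$\|\delta_{\rm new}\|_{L^2}\prec H\|\delta\|_{L^2}+H^{-2d}T^{-1/2},$$
on a ball whose radius is smaller by a constant.

Start from $\beta=0$ on a large enough ball and iterate $\lceil1/c\rceil$ times, on fresh sub-records. This proves (12).

### 5.4 Proof of Theorem 1

Put $d_*=\max(d,4s+16)$ and
$$\kappa_\ell=\frac{\ell^2(s+2)}{2\ell s+(\ell-1)d_*}.$$
Then $\kappa_2=\kappa$, and $\kappa_\ell$ is strictly increasing for $\ell\ge2$. Choose $c\le\min(\kappa_3-\kappa_2,\ 1/(50d^2))$.

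**The plug-in term.** Expand $\int_A\Phi(\hat m_h)$ around $m_h$. The linear term is $O(T^{-1/2})$ in $L^2$ by Lemma 2. The remainder is $O(h^{-4d}/T)=o(T^{-1/2})$ by (5).

**Pilot errors and first order fluctuations.** For each piece of Section 5.2, (12) bounds the first term of (8) in $L^2$ by
$$\prec H^{-1}\sqrt h\,H^{-2d}T^{-1/2}=H^{d-1}T^{-1/2}.$$
The terms with $|I|=1$ are $\prec H^2T^{-1/2}$. Summed over all pieces, both contributions are $o(T^{-1/2})$. It remains to choose the pieces retained in $\hat C$ and to treat $|I|\ge2$.

**The terms with $(j,n)=(2,0)$.** Order the scales so that $\rho_1\le\rho_2$. Keep the term if $\rho_2\ge\rho_*:=T^{-2/(4s+d_*)}$. By (9), the discarded terms sum to $O(\rho_*^{2s+4})=O(T^{-\kappa})$.

The kernel of a retained term is $\int_Aa(x_0)G^{\rho_1}(y_1-x_0)G^{\rho_2}(y_2-x_0)\,dx_0$ with $a$ bounded. Its $L^2$ norm is $\lesssim\rho_1^2\rho_2^{2-d_*/2}$. These terms therefore contribute $O(T^{-1}\rho_*^{4-d_*/2})=O(T^{-\kappa})$.

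**The other terms.** Keep all pieces with $j=1$. For $j\ge2$, keep a term if the right side of (9) is at least $H^{1/2}T^{-\kappa}$. The discarded terms sum to $o(T^{-\kappa})$.

For a retained term, take $I=\{1,\dots,\ell\}$ with $\ell\ge2$ and $\rho_1\le\dots\le\rho_\ell$. By (10),
$$\|\Theta_I\|_2^2\lesssim\int\prod_{i\le\ell}(\Gamma_i*\Gamma_i)(z)\,dz\lesssim\rho_2^4\prod_{i=2}^\ell\rho_i^{4-d_*}.$$
For $d\ge9$, the last step uses $\Gamma_i*\Gamma_i(z)\lesssim(\rho_i+|z|)^{4-d}$. For $d\le8$, the integral of the first two factors is at most logarithmic in $\rho_2$ and each further factor is $\lesssim\rho_i^{-4}$. This suffices because $d_*\ge16$.

Let $\bar\rho$ be the geometric mean of $\rho_2,\dots,\rho_\ell$. Then
$$T^{-\ell/2}\|\Theta_I\|_2\lesssim T^{-\ell/2}\bar\rho^{\,2\ell-(\ell-1)d_*/2},\qquad\bar\rho^{\,\ell(s+2)}\ge\prod_{i\le\ell}\rho_i^{s+2}.$$
The first bound decreases in $\bar\rho$, and it equals $T^{-\kappa_\ell}$ when $\bar\rho^{\,\ell(s+2)}=T^{-\kappa_\ell}$.

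- If $\ell\ge3$, then $\bar\rho^{\,\ell(s+2)}\ge H^{1/2}T^{-\kappa}\ge T^{-\kappa_\ell}$. The contribution is $\prec T^{-\kappa_3}$.
- If $\ell=2$, then (9) contains a further factor at most $H$, because $(j,n)\ne(2,0)$. Hence $\bar\rho^{\,2(s+2)}\ge H^{-1/2}T^{-\kappa}$, and the contribution is smaller than $T^{-\kappa}$ by a power of $T$.

These gains absorb the factor $T^\varepsilon$ and the number of terms. ∎

## 6 Proof of the lower bounds

We use the method of two fuzzy hypotheses [20, Section 2.7.4]. Suppose that two priors give mixtures at small total variation distance. Suppose also that, with probability tending to one, they place $\Psi$ in two half-lines at distance $\delta_T$ from each other. Then the risk is $\gtrsim\delta_T$.

In each construction below, $\|\mu_\varepsilon-\mu_0\|_1\to0$. When comparing the mixtures we may therefore start all processes from $\mu_0$. We write $\psi_i$ for a smooth function $\psi\ne0$ with zero integral, compactly supported in the unit cube, and rescaled with unchanged height to a cell $Q_i$ of side $\rho$. We put $\varphi=\sum_i\varepsilon_i\psi_i$.

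Suppose that the $\varepsilon_i$ are independent signs and that $F_\varepsilon=\lambda(g_1+\sum_i\varepsilon_if_i)$. Suppose that the $f_i$ have zero integral, are supported in disjoint cells $Q_i\subset A$ and are bounded by $a$. The exponential formula for Poisson measures gives, for the mixture of the laws of $N$,
$$1+\chi^2=\prod_i\cosh\Big(\lambda T\int f_i^2/g_1\Big)\le\exp\big(C\,\#\{i\}\,T^2a^4\rho^{2d}\big).\tag{13}$$
This also applies to the path, which is a fixed function of $(X_0,W,N)$.

### 6.1 Proof of Theorem 2

Take $b=0$ and $\gamma(x,z)=z-x$. Then $q=F/\lambda=(1-\frac1{2\lambda}\Delta)\mu$. Let $\mu_0$ correspond to $q=g_1$. Condition A2 holds for this model and for the perturbations below, when $\eta$ is small.

First let $\mu_t=\mu_0+t\psi_1$ for one fixed cell in $A$. The map $t\mapsto\Psi(\mu_t)$ has nonzero second derivative, so its derivative is nonzero at some small $t_0$. Comparing $t_0$ with $t_0+a_0T^{-1/2}$, for a small constant $a_0$, gives the bound $T^{-1/2}$.

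Now let $d>4s+16$. Tile $A$ with cells of side $\rho\asymp T^{-2/(4s+d)}$, and put $\mu_\varepsilon=\mu_0+a_0\rho^{s+2}\varphi$. The corresponding $q_\varepsilon$ is a density satisfying A3, and it differs from $g_1$ by $O(a_0\rho^s)$. The bound (13) is $\exp(Ca_0^4)$, which is close to 1.

In $\Psi(\mu_\varepsilon)-\Psi(\mu_0)$, the second order Taylor term has constant sign and is of order $\rho^{2s+4}$. The linear term has standard deviation $O(\rho^{s+2+d/2})$, which is of smaller order. Since $\rho^{2s+4}\asymp T^{-\kappa}$, the result follows. ∎

### 6.2 Proof of Theorem 3

Choose $\zeta\ne0$ such that the hyperplane $\{z_1=\zeta\}$ meets the interior of $A$. Let $v$ be the projection onto the centred ball of small radius $r_0$. Set
$$b(x)=-x/\langle x\rangle,\qquad\gamma(x)z=z-v(x)z_1/\zeta .$$
Place $\asymp\rho^{1-d}$ disjoint cells in $A$, centred on the hyperplane, with $\rho\asymp T^{-2/(4s+d+1)}$. Take $\psi$ symmetric about the centre of the cube, $a=a_0\rho^s$ and $F_\varepsilon=\lambda(g_1+a\varphi)$.

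These measures are centred and the models belong to $\Sigma$. The bound (13) is again $\exp(Ca_0^4)$. The generators satisfy $\mathcal A_\varepsilon-\mathcal A_0=\mathcal D$, where
$$\mathcal Df(x)=\lambda a\int f(x+\gamma(x)z)\,\varphi(z)\,dz .$$

**The linear term.** For bounded $f$, Duhamel's formula gives $\mu_\varepsilon(f)-\mu_0(f)=\mu_\varepsilon(\mathcal Du)$, where $u=\int_0^\infty(e^{t\mathcal A_0}f-\mu_0(f))\,dt$. Lemma 1 gives $|u(x)|\lesssim\|f\|_\infty\langle x\rangle$. Hence $\|\mu_\varepsilon-\mu_0\|_1\lesssim a\rho$.

For $f=\mu_0\mathbf 1_A$, $\mathcal Du(x)$ is a sum of independent signs with standard deviation $\lesssim a\rho^{(d+1)/2}\langle x\rangle$. Use the bound $\mu_\varepsilon\lesssim1$ on $|x|\le C\log T$, and the exponential moment elsewhere. This gives
$$\mathbb E_\varepsilon\Big|\int_A\mu_0(\mu_\varepsilon-\mu_0)\Big|\prec a\rho^{(d+1)/2},$$
which is $o(a^2\rho^5)$.

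**The quadratic term.** Let $J(x)=\int\varphi(x+\gamma(x)z)\varphi(z)\,dz$. We always have $|J|\lesssim\rho$. There are three regions.

- If $|x|\le r_0$, then $x+\gamma(x)z-z=x(1-z_1/\zeta)=O(r_0\rho)$ on the cells. So $J(x)\gtrsim\rho$ when $r_0$ is small.
- If $|x|\ge r_0+C\rho$, each point is moved out of its own cell. Then $J(x)$ involves only products $\varepsilon_i\varepsilon_{i'}$ with $i\ne i'$, with boundedly many $i'$ for each $i$. Its standard deviation is $\lesssim\rho^{(d+1)/2}$.
- The remaining shell has $\mu_\varepsilon$-mass $O(\rho)$.

Integrating as above, we get $\mu_\varepsilon(\mathcal D\varphi)\gtrsim a\rho$ with probability tending to one.

By stationarity, $\mu_\varepsilon(\mathcal D\varphi)=-(\mu_\varepsilon-\mu_0)(\mathcal A_0\varphi)$. The function $\mathcal A_0\varphi$ is the sum of two parts. One is supported in $A$ and has $L^2$ norm $O(\rho^{-3/2})$, and the other is bounded by $O(\rho)$. Therefore
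$$a\rho\lesssim\rho^{-3/2}\|\mu_\varepsilon-\mu_0\|_{L^2(A)}+a\rho^2.$$
It follows that $\Psi(\mu_\varepsilon)-\Psi(\mu_0)\gtrsim a^2\rho^5$ with probability tending to one. This is the stated rate. ∎

### 6.3 Proof of Theorem 4

Let $\mathcal A$ be the generator with $b=0$ and $q=g_1$. Choose
$$R\asymp T^{-1/(d-2)},\qquad\Lambda=R^{-\alpha},\qquad\rho^{d(\ell-1)}\asymp c_0(T\Lambda)^{-\ell},$$
with $c_0$ small and $R$ an even multiple of $\rho$. This is possible, because $\ell<d/(2-\alpha)$ implies $\rho=o(R)$. Tile $\mathbb R^d$ with cells of side $\rho$.

**The reference model.** We add short jumps at rate $\Lambda$. From $x$, draw a uniform point in $x+[-R/2,R/2]^d$, and land uniformly in the cell containing that point. The probability $w_i(x)$ of choosing $Q_i$ is, on every cell, affine in each coordinate of $x$. The mean displacement is zero, so these jumps define an operator $\mathcal J$.

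By (2) and conditioning on the last jump of $\mathcal A$, the invariant density $\mu_0$ is bounded above and below near $A$, uniformly in $T$. The flow into a cell $Q_i\subset A$ is thus $\varpi_i=\Lambda\mu_0(w_i)\asymp\Lambda\rho^d$.

**The perturbed models.** Take $\psi=\partial_1^2\psi^0$, with $\psi^0$ smooth and compactly supported, such that $\int\psi^\ell\ne0$. For $Q_i\subset A$ and $\varepsilon_i\in[-1,1]$, replace the uniform landing density in $Q_i$ by
$$\rho^{-d}+\varepsilon_i\,a\,\varpi_i^{-1}\big(\Lambda+\lambda-\tfrac12\Delta\big)\psi_i,\qquad a=a_0\Lambda\rho^2.$$
For small $a_0$ this is a probability density, bounded by $2\rho^{-d}$, with unchanged mean. Since $|\mathcal JV|\lesssim R^{2-\alpha}V$, the models belong to $\Sigma_\alpha$.

Each $\psi_i$ is orthogonal to every $w_{i'}$. Substitution in the stationary equation then shows that the invariant density is exactly $\mu_\varepsilon=\mu_0+a\varphi$.

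Draw the $\varepsilon_i$ independently from one of two laws on $[-1,1]$ whose first $\ell-1$ moments agree and whose $\ell$-th moments differ. By Taylor's formula, the two means of $\Psi(\mu_\varepsilon)$ differ by an amount of order $a^\ell\asymp T^{-\kappa(\ell,\alpha)}$. The standard deviations are $O(a\rho^{d/2})=O(T^{-1/2})$, which is of smaller order.

**The two mixtures.** Reveal to the statistician which jumps are short. The likelihood is a polynomial in $\varepsilon_i$, of degree at most the number of short jumps landing in $Q_i$. So the two mixtures coincide on the event that no cell in $A$ is hit $\ell$ times.

By (2), the transition densities are $\lesssim t^{-d/2}+1$. From any starting point, the mean time spent before $T$ within distance $CR$ of a given cell is therefore $\lesssim R^2+TR^d\asymp TR^d$. The mean number of hits of that cell is $\lesssim T\Lambda\rho^d$.

By the strong Markov property, the probability that some cell in $A$ is hit $\ell$ times is $\lesssim\rho^{-d}(T\Lambda\rho^d)^\ell\asymp c_0$. Taking $c_0$ small completes the proof. ∎

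## Appendix

**Proof of Lemma 1.** On the event of no jump before time 1, the lower bound in (2) with $\nu=0$ gives a uniform minorisation on every ball. With A2, Harris' theorem in the quantitative form of [11] gives uniqueness, the moment bound and the convergence. Conditioning on the last jump before time 1, the upper bound in (2) and A3 bound the density of $X_1$. Integrating the upper and lower bounds against $\mu$ gives the bounds on $\mu$. ∎

**Proof of Lemma 2.** The means follow from stationarity and the compensation formula. Put $\|f\|^2=\int\mathbb E_yf^2\,dy$, and let $Z_i$ be the sum of the terms with $t\in(i-1,i]$. At most one of these terms is nonzero. By Lemma 1 or A3, $\mathbb E[Z_i^2\,|\,X_{i-1}]\lesssim\|f\|^2$.

Thus $\mathbb E[Z_i\,|\,X_{i-1}]$ is bounded by $C\|f\|$, while $Z_0$ is determined at time 1. Lemma 1 gives $|\operatorname{Cov}(Z_0,Z_i)|\lesssim\|f\|^2e^{-i/C}$, and we sum over $i$. ∎

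**Proof of Lemma 3.** (a) For the lower bound, attach $x_l$ to its nearest point. For the upper bound, remove $x_l$ from an optimal forest and join its former neighbours to the one among them nearest to $x_l$. Each new edge is at most twice as long as the edge it replaces. The edge that disappears has length at least $D_l$.

(b) In an optimal forest no edge is longer than $\Delta+\max r_l$, since otherwise the subtree that it cuts off could be attached directly to a root. In each tree, remove the longest edge and turn the two parts into paths by induction, the first path starting at the root. Joining them takes an edge at most $n$ times as long as the one removed.

(c) Combine (a) with
$$\int r^{-d}\langle(x-z)/r\rangle^{-p}(|x-x'|+r')^{1-d}\,dx\lesssim(|z-x'|+r+r')^{1-d}.\qquad∎$$

**Proof of Lemma 4.** Iterating Duhamel's formula, we find that $g_t\pi_t^{(n)}$ is the integral of
$$g_{t_0}(x-x_1)\prod_{l=1}^nb(x_l)\cdot\nabla g_{t_l}(x_l-x_{l+1})$$
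over the $x_l$ and over $t_0+\dots+t_n=t$. One of the times is at least $t/(n+1)$. Bounding its factor in sup norm and the others in $L^1$ gives $(CR)^n$.

Let $Q_u(x)=(\sqrt u+|x|)^{-d-1}e^{-|x|/R}$. For $u\le3R^2$ we have $|\nabla g_u|\lesssim Q_u$ and $g_u\lesssim RQ_u$. Moreover, $\int Q_u(x)\,du\lesssim|x|^{1-d}e^{-|x|/R}$. For $u\ge t/(n+1)$, $Q_u$ is at most a constant times $R^{-2}$ times the same function. Since $g_t(x-x')\gtrsim R^{-d}$, the kernel bound follows. ∎

**Proof of Lemma 5.** By scaling, take $r=1$. For any $e$ as in the statement, $b\mapsto c$ is convolution with an integrable, exponentially decaying kernel. Its symbol $L_e(\xi):\mathbb C^d\to\mathbb C$ is therefore smooth. We show that, for $\xi\ne0$, these symbols have no common null vector.

For $b=ve^{i\xi\cdot x}$, a computation with the Brownian bridge gives $\pi_1^{(1)}(x,x')=e^{i\xi\cdot x}\phi(x'-x)$, where
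$$\phi(w)=\int_0^1v\cdot(w-it\xi)\,e^{it\xi\cdot w}E(t)\,dt,\qquad E(t)=e^{-t(1-t)|\xi|^2/2}.$$
Suppose that $L_e(\xi)v=0$ for all $e$. Then the mixed derivatives of $\pi_1^{(1)}$ in $x$ and $x'$ vanish on an open set, and hence everywhere by analyticity. It follows that $\nabla\phi(w)=e^{i\xi\cdot w}\nabla\phi(0)$.

In a direction $\theta\perp\xi$, the derivative of $\phi$ is $(v\cdot\theta)\int_0^1e^{it\xi\cdot w}E(t)\,dt$. It has constant modulus and tends to zero as $\xi\cdot w\to\infty$. So $v\cdot\theta=0$, and $v$ is a multiple of $\xi$.

For $v=\xi$, $\phi$ is a function of $\tau=\xi\cdot w$. Integration by parts gives
$$\phi'(\tau)=e^{i\tau}+\tfrac12|\xi|^2\int_0^1te^{it\tau}E(t)\,dt .$$
The integral is positive at $\tau=0$ and vanishes at infinity, so $\phi'$ is not a multiple of $e^{i\tau}$. Hence $v=0$.

By compactness, finitely many $e_\iota$ give a matrix symbol $L(\xi)$ that is injective on $1\le|\xi|\le4$. Define the $\psi^\iota$ by taking as their Fourier transforms the columns of $\hat P_1(L^*L)^{-1}L^*$. ∎
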